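# A Sharp Remainder Bound for Robust Generalized Additive Model Fits with Small Leverage and Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust fit of a generalized additive model solves nonlinear equations that may have several roots. We bound the distance between these roots and a linear smoother of pseudo data, for a fixed design, a quadratic penalty and any number of covariates. The smoother must have uniformly vanishing biases $\delta_i$, largest leverage $d_n\to0$, and degrees of freedom $p_n$ bounded by a power of $1/d_n$. For a suitably scaled Huber-type score in the normal, gamma, binomial and Poisson models with bounded true predictor, the squared Euclidean distance is $O_P(\Delta_n+d_n\Delta_n^2)$ simultaneously for all roots, where $\Delta_n=d_np_n+\sum_i\delta_i^4$. Both terms are attained by designs with zero bias and binary or Poisson responses. Thus, if $d_n\asymp p_n/n$, the bias is negligible and the total variance is of order $p_n$, asymptotic equivalence holds for $p_n=o(n^{3/4})$, and in general no further. Truncating the fitted values extends this range to $p_n\le n^{1-\epsilon}$. A local version of the bound covers other Lipschitz scores.

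**Key Words:** Bounded score function; Chaining; Leverage; Multiple roots; Pseudo data; Robust quasi-likelihood.

## 1 Introduction

A generalized additive model (GAM) links the mean of an exponential family response to a sum of smooth functions of the covariates (Hastie and Tibshirani, 1990). Outlying responses can be controlled by replacing the likelihood score with a bounded, recentered function of the Pearson residual, as Cantoni and Ronchetti (2001) do for generalized linear models. Wong, Yao and Lee (2014), hereafter WYL, develop this approach for penalized GAMs. Their main theorem states that some root of the robust equations differs from a linear smoother of pseudo data by an amount negligible relative to the error of that smoother. It gives no rate and says nothing about other roots. It also restricts the largest leverage $d_n$ and the degrees of freedom $p_n$: for a penalty defined by a bounded kernel, its hypotheses force $d_np_n=O(1)$.

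Equivalence with a pseudo data smoother goes back to Cox (1983). It is developed for additive errors by Oh *et al.* (2007) and Kalogridis and Van Aelst (2021), while Shang (2010) and Shang and Cheng (2013) obtain Bahadur representations for smoothing splines. Convergence rates are given by Kalogridis *et al.* (2023) for robust splines in generalized linear models, and by Kalogridis (2026) for convex losses in reproducing kernel Hilbert spaces with random covariates. Gauss and Nagler (2024) obtain rates for all roots of an estimating equation in a set on which its increments have a matrix envelope with negative definite mean.

The closest results for arbitrary designs concern unpenalized linear models, whose study with growing dimension began with Huber (1973). Yohai and Maronna (1979) obtain the least squares rate for monotone scores when $d_np_n\to0$. Mammen (1989) derives a stochastic expansion when $d_nn^{1/3}(\log n)^{2/3}\to0$. This implies $d_n^2p_n\to0$, which means $p_n=o(n^{2/3})$ for a *balanced* design, one with $d_n\asymp p_n/n$. Larger dimensions can be handled under further design conditions (Portnoy, 1984).

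This article strengthens the theorem of WYL in three ways, assuming that the leverage and the bias of the linear smoother vanish uniformly and that $p_n$ is at most a power of $1/d_n$.

1. We bound the remainder explicitly, without logarithmic factors. No compactness condition or second derivative of the score is needed.
2. With a suitable scaling of the score, the bound covers every root in four standard models, although the robust quasi-likelihood need not be concave. It therefore does not matter which root an algorithm finds.
3. When the bias is negligible and the total variance is of order $p_n$, the relative remainder is $O_P\{d_n^{1/2}+(d_n^3p_n)^{1/2}\}$. We prove a matching lower bound. For balanced designs the range of equivalence grows from $p_n=O(n^{1/2})$ to exactly $p_n=o(n^{3/4})$. Truncated fits remain equivalent for $p_n\le n^{1-\epsilon}$.

We also show that the statement in WYL needs two amendments. Its pseudo data must be rescaled outside the normal model, and some condition on the bias is necessary.

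Section 2 sets up the model and Section 3 defines the pseudo data. Sections 4 and 5 give the upper and lower bounds. Section 6 applies them to additive bases, and Section 7 lists their limitations. The main proofs are in the appendices.

## 2 Background

### 2.1 Notation and Definitions

Consider a one-parameter exponential family with known dispersion, indexed by a predictor $\eta\in\mathbb R$. Its natural parameter is a twice continuously differentiable function of $\eta$, with positive derivative and with values in the interior of the natural parameter space. Write $\mu(\eta)$ and $V(\eta)$ for the mean and variance, and put
$$w(\eta)=\frac{\mu'(\eta)^2}{V(\eta)},\qquad r(y,\eta)=\frac{y-\mu(\eta)}{V^{1/2}(\eta)}.$$

The responses $y_1,\dots,y_n$ are independent, with true predictors $\mathbf f=(f_1,\dots,f_n)^{\mathrm T}$. We estimate $\mathbf f$ by $\mathbf X\boldsymbol\beta$, where $\mathbf X\ne\mathbf 0$ is an $n\times q$ basis matrix with rows $\mathbf x_i^{\mathrm T}$. The penalty matrix $\mathbf S$ includes the smoothing parameters and is nonnegative definite, and $\mathbf X^{\mathrm T}\mathbf X+\mathbf S$ is invertible. These objects are nonrandom and may depend on $n$. The vector $\mathbf f$ need not lie in the column space of $\mathbf X$.

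We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n^2=\|\cdot\|^2/n$, and $\|\cdot\|_\infty$ for the maximum norm. Also, $\ell(t)=\min(t^2,|t|)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2 Robust Estimating Equations

Given a function $\phi$, such as Huber's $\phi(r)=\max\{-c_0,\min(r,c_0)\}$, and a positive scaling function $\zeta$, define
$$\psi(y,\eta)=w^{1/2}(\eta)\,\zeta(\eta)\big[\phi\{r(y,\eta)\}-E_\eta\phi\{r(y,\eta)\}\big].\tag{1}$$
With $\psi_i(\eta)=\psi(y_i,\eta)$, a robust fit is $\hat{\mathbf f}=\mathbf X\hat{\boldsymbol\beta}$, where $\hat{\boldsymbol\beta}$ is a root of
$$\sum_{i=1}^n\psi_i(\mathbf x_i^{\mathrm T}\boldsymbol\beta)\,\mathbf x_i-\mathbf S\boldsymbol\beta=\mathbf 0.\tag{2}$$
WYL take $\zeta=1/E_\eta\phi'(r)$. Their proof holds the weights, the centering and the scaling fixed at their true values. It therefore concerns (2) with
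$$\psi_i(\eta)=w_i^{1/2}\big[\phi\{r_i-w_i^{1/2}(\eta-f_i)\}-E\phi(r_i)\big]\big/E\phi'(r_i),\tag{3}$$
where $w_i=w(f_i)$ and $r_i=r(y_i,f_i)$. To cover both (1) and (3), we let $\psi_i$ be any random function determined by $y_i$.

## 3 Methodology

### 3.1 Calibrating the Score

Let $b_i$ be minus the derivative of $E\psi_i(\eta)$ at $\eta=f_i$. For the score (1),
$$b_i=w(f_i)\zeta(f_i)\kappa(f_i),\qquad\text{where }\kappa(\eta)=E_\eta\{r\phi(r)\}.\tag{4}$$
This slope appears in Cantoni and Ronchetti (2001) and in the information criterion of WYL. We call $\zeta=1/\kappa$ the *calibrated* scaling, because it makes $b_i$ equal to the usual working weight $w_i$.

For normal responses, Stein's identity gives $\kappa=E\phi'(r)$, so the two scalings agree. In other families the difference matters. Take binary responses with mean $1/5$, an unpenalized intercept and $c_0=1.2$. Then $\kappa=0.68$ and $E\phi'(r)=0.8$. The root of (2) with the score (1) is the logit of $\bar y$, whatever $\zeta$ is. The error of the pseudo data fit of WYL is asymptotically $0.85$ times the error of this root, so the two fits are not equivalent. Smoothing the corners of $\phi$ does not change this.

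### 3.2 Pseudo Data and the Linear Fit

Put $\mathbf B=\mathrm{diag}(b_i)$ and $\boldsymbol\Omega=\mathbf X^{\mathrm T}\mathbf B\mathbf X+\mathbf S$. The pseudo data and their penalized least squares fit are
$$\tilde z_i=f_i+\psi_i(f_i)/b_i,\qquad\tilde{\boldsymbol\beta}=\boldsymbol\Omega^{-1}\mathbf X^{\mathrm T}\mathbf B\tilde{\mathbf z},\qquad\tilde{\mathbf f}=\mathbf X\tilde{\boldsymbol\beta}.\tag{5}$$
This is the linear fit of WYL whenever $b_i=w_i$, as happens for (3) and for the calibrated version of (1). With the smoothing matrix $\mathbf H=\mathbf B^{1/2}\mathbf X\boldsymbol\Omega^{-1}\mathbf X^{\mathrm T}\mathbf B^{1/2}$, define
$$d_n=\max_iH_{ii},\qquad p_n=\mathrm{tr}(\mathbf H),\qquad\boldsymbol\delta=E\tilde{\mathbf f}-\mathbf f,\qquad C_n=E\|\tilde{\mathbf f}-\mathbf f\|_n^2.$$
*Asymptotic equivalence* means that $C_n^{-1/2}\|\hat{\mathbf f}-\tilde{\mathbf f}\|_n\to0$ in probability. The remainder will be measured by
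$$\Delta_n=d_np_n+\sum_{i=1}^n\delta_i^4.$$

## 4 Asymptotic Equivalence

In the following assumptions, the constants $T>0$, $K\ge1$ and $\gamma\ge1$ do not depend on $i$ or $n$.

**(A.1)** We have $1/K\le b_i\le K$ and, for $|t|\le T$,
$$|E\psi_i(f_i+t)+b_it|\le Kt^2,\qquad t\,E\psi_i(f_i+t)\le-t^2/K.$$

**(A.2)** There are $L_i=L_i(y_i)\ge1$, with $\sup_{i,n}EL_i^j<\infty$ for every $j$, such that $|\psi_i(f_i)|\le L_i$ and $\psi_i$ is $L_i$-Lipschitz on $[f_i-T,f_i+T]$.

Only the mean score has to admit an expansion. In particular, a discrete response may put mass on a corner of Huber's function.

**(A.3)** (a) $d_n\to0$ and $p_n\le d_n^{-\gamma}$. (b) $\|\boldsymbol\delta\|_\infty\to0$.

Part (a) holds whenever $d_n=O(n^{-\epsilon})$ for some $\epsilon>0$, and it also permits arbitrarily slow decay of $d_n$.

Part (b) has no counterpart in WYL, but it cannot simply be omitted. Take logistic regression with two cells of sizes $\nu$ and $n-\nu$, where $\nu\to\infty$ and $\nu=o(n)$. Let the true predictors be $1$ and $0$, and let $\mathbf S=\nu\mathbf I$. On the first cell, $\hat f_i$ converges to the solution of $\mu(1)-\mu(t)=t$, and $\tilde f_i$ to the solution of $\mu'(1)(1-t)=t$. These differ because $\mu$ is strictly concave on $[0,1]$. Since $nC_n\asymp\nu$, equivalence fails, although $d_n\to0$, $p_n\le2$ and $C_n\to0$.

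**(A.4)** Each $\psi_i$ is continuous on $\mathbb R$. There are $U_i^\pm=U_i^\pm(y_i)$, with $|U_i^\pm|\le L_i$ and $EU_i^\pm\ge1/K$, such that
$$\psi_i(f_i+t)\le-U_i^+\quad\text{and}\quad\psi_i(f_i-t)\ge U_i^-\qquad\text{for all }t\ge T/2.$$

This says that, on average, the score keeps pulling a distant fit back towards the truth. It does not require $\psi_i$ to be monotone.

**Proposition 1** *Consider the score (1), with $\|\mathbf f\|_\infty$ bounded and $\phi$ Lipschitz.*

*(i) If $\kappa>0$ and $\zeta$ is locally Lipschitz, then (A.1) and (A.2) hold for small $T$, with $b_i$ given by (4).*

*(ii) Let $\phi$ also be bounded, odd, nondecreasing and positive on $(0,\infty)$, and let $\zeta=1/\kappa$. Then (A.1), (A.2) and (A.4) hold for large $T$ in the normal model with identity link, the gamma and Poisson models with log link, and the binomial model with logit link and a fixed number of trials.*

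By Taylor's theorem, (3) also satisfies (A.1) and (A.2) for small $T$, provided that $\|\mathbf f\|_\infty$, $\phi'$ and $\phi''$ are bounded and $E\phi'(r_i)\ge c$.

Below, a bound holds *uniformly* over a set of roots if it holds, in outer probability, for the supremum over that set.

**Theorem 1** *Assume (A.1)–(A.3).*

*(i) If (A.4) holds, then (2) has a root with probability tending to one. Uniformly over all roots,*
$$\sum_{i=1}^n\ell(\hat f_i-\tilde f_i)+(\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta})^{\mathrm T}\mathbf S(\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta})=O_P(\Delta_n),\tag{6}$$
$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2=O_P(\Delta_n+d_n\Delta_n^2),\qquad\|\hat{\mathbf f}-\tilde{\mathbf f}\|_\infty=O_P\{(d_n\Delta_n)^{1/2}+d_n\Delta_n\}.\tag{7}$$

*(ii) Without (A.4), $\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2=O_P(\Delta_n)$ uniformly over the roots with $\|\hat{\mathbf f}-\mathbf f\|_\infty\le T$. If $d_n\Delta_n\to0$, such a root exists with probability tending to one.*

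**Corollary 1** *Assume (A.1)–(A.4). The following statements hold uniformly over all roots.*

*(i) Let $M$ be a constant with $\|\mathbf f\|_\infty\le M-1$, and let $\hat{\mathbf f}^M$ be $\hat{\mathbf f}$ truncated coordinatewise to $[-M,M]$. Then $\|\hat{\mathbf f}^M-\tilde{\mathbf f}\|^2=O_P(\Delta_n)$. If $d_np_n=o(nC_n)$, then $\hat{\mathbf f}^M$ is asymptotically equivalent to $\tilde{\mathbf f}$.*

*(ii) If $p_n=O(nC_n)$ and $\sum_i\delta_i^4=O(d_np_n)$, then*
$$C_n^{-1/2}\|\hat{\mathbf f}-\tilde{\mathbf f}\|_n=O_P\{d_n^{1/2}+(d_n^3p_n)^{1/2}\}.\tag{8}$$

*(iii) If $p_n=O(nC_n)$, $d_n\sum_i\delta_i^4=O(1)$ and $d_n^3p_n\to0$, then $\hat{\mathbf f}$ is asymptotically equivalent to $\tilde{\mathbf f}$.*

For the scores of Proposition 1, the Cauchy–Schwarz inequality gives $\mathrm{var}\,\phi(r_i)\ge\kappa(f_i)^2$, and so $nC_n\ge c\,\mathrm{tr}(\mathbf H^2)$. Hence $p_n=O(nC_n)$ whenever $\mathrm{tr}(\mathbf H)$ and $\mathrm{tr}(\mathbf H^2)$ have the same order.

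For comparison with WYL, suppose that the penalty is $\lambda$ times the squared norm of a reproducing kernel Hilbert space with bounded kernel, and that the true function is a fixed element of this space. Then $d_n=O(1/\lambda)$ and $\|\boldsymbol\delta\|^2=O(\lambda)$. Their assumption $p_n=O(\lambda)$ gives $d_np_n=O(1)$, and together with $d_n\to0$ and (A.3)(b) it gives $d_n\Delta_n\to0$. Theorem 1(ii) then yields their conclusion, with a rate, as soon as $d_np_n=o(nC_n)$. This includes every case with $nC_n\to\infty$.

Theorem 1 and Corollary 1 are proved in Appendix A, and Proposition 1 in Appendix B.

## 5 Sharpness of the Bound

Both terms in (8) are needed when the score has a nonzero second-order bias. Dots denote derivatives in $\eta$.

**(A.5)** The score (1) satisfies (A.1), (A.2) and (A.4) when every $f_i\in\{0,\eta_0\}$. It is bounded on $\{(y,\eta):\eta\le M\}$ for every $M$. Near $\eta_0$ it has three derivatives in $\eta$, bounded uniformly in $y$. At $\eta_0$, with $b=-E\dot\psi$,
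$$\chi=\frac{E(\psi\dot\psi)}{b}+\frac{E(\ddot\psi)E(\psi^2)}{2b^2}\ne0.$$

The calibrated Huber score satisfies (A.5) in both of the following models, for every cutoff $c_0$. Boundedness follows from Appendix B.

- For binary responses, $\psi=y-\mu$ and $\chi=\mu-1/2$. Any $\eta_0\ne0$ will do.
- For Poisson responses, choose $\mu=e^{\eta_0}$ so small that $\mu^{1/2}<c_0<(1-\mu)/\mu^{1/2}$. Near $\eta_0$ we then have $\psi=1-e^{\mu}I(y=0)$, and $\chi=(e^\mu-1)(\mu-1)/(2\mu)\ne0$.

**Theorem 2** *Assume (A.5), and let the integers $k,\nu\to\infty$ satisfy $\log k=O(\log\nu)$. There are designs with $\mathbf S=\mathbf 0$, $\boldsymbol\delta=\mathbf 0$ and*
$$n=(3k+1)\nu,\qquad p_n=k+2,\qquad d_n\asymp p_n/n,\qquad nC_n\asymp p_n,$$
*such that, with probability tending to one, every root of (2) satisfies*
$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2\ge c(\Delta_n+d_n\Delta_n^2),\qquad\|\hat{\mathbf f}-\tilde{\mathbf f}\|_\infty\ge c\,d_n\Delta_n.$$
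*For these designs the rate (8) is exact, and asymptotic equivalence holds if and only if $p_n=o(n^{3/4})$.*

The construction, given in Appendix C, starts from the incidental parameter bias of Neyman and Scott (1948). Many nuisance parameters shift a common coefficient slightly. A small group of observations depends strongly on that coefficient, but its bounded scores cannot resist the shift. Its fitted values are carried far away, even though its leverage is small.

## 6 Multiple Covariates

With $m$ covariates, $\mathbf X$ collects the bases of the $m$ components, after identifiability constraints are imposed, and $\mathbf S=\mathrm{diag}(2\lambda_1\mathbf D_1,\dots,2\lambda_m\mathbf D_m)$. Theorem 1 does not involve $m$, which may grow with $n$.

To check the bias conditions, write $\mathbf f=\mathbf X\boldsymbol\beta_0+\mathbf g$ for any $\boldsymbol\beta_0$, and put $J_n=\|\mathbf g\|^2+\boldsymbol\beta_0^{\mathrm T}\mathbf S\boldsymbol\beta_0$. Since $\boldsymbol\Omega(E\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbf X^{\mathrm T}\mathbf B\mathbf g-\mathbf S\boldsymbol\beta_0$, the Cauchy–Schwarz inequality gives $\|\boldsymbol\Omega^{1/2}(E\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)\|^2\le CJ_n$. Therefore
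$$\|\boldsymbol\delta\|^2\le CJ_n,\qquad\|\boldsymbol\delta\|_\infty\le\|\mathbf g\|_\infty+C(d_nJ_n)^{1/2}.$$
If $\|\mathbf g\|_\infty\to0$ and $d_nJ_n\to0$, then (A.3)(b) holds and $d_n\sum_i\delta_i^4\to0$. We give two applications for the scores of Proposition 1(ii).

First, suppose that the additive basis has $\max_i\|\mathbf x_i\|^2=O(q)$, that the eigenvalues of $\mathbf X^{\mathrm T}\mathbf X/n$ are bounded away from zero, and that those of $\mathbf S/n$ are bounded. Then $d_n\asymp q/n$ and $\mathrm{tr}(\mathbf H^2)\asymp p_n\asymp q$. If $\|\mathbf g\|_\infty\to0$ and $qJ_n=o(n)$, all roots are equivalent to $\tilde{\mathbf f}$ when $q=o(n^{3/4})$. Their truncations are equivalent to $\tilde{\mathbf f}$ when $q\le n^{1-\epsilon}$.

Second, consider a smoothing spline of order $k$, with a fixed true function in the corresponding Sobolev space and $\lambda/n=n^{-a}$, where $0<a<2k$. Suppose the design is regular enough to give the usual orders $d_n\asymp p_n/n$ and $\mathrm{tr}(\mathbf H^2)\asymp p_n\asymp n^{a/(2k)}$. Then we may take $\mathbf g=\mathbf 0$ and $d_nJ_n\to0$. Equivalence holds for $a<3k/2$, and for all $a<2k$ after truncation. The range in WYL is $a\le2k/(2k+1)$.

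## 7 Concluding Remarks

Under (A.1)–(A.4), the leverage, degrees of freedom and bias of the linear smoother control every root of the robust equations. In the absence of bias, the bound on the Euclidean remainder has the best possible order.

The results have several limits. The smoothing parameters are nonrandom and the scores are locally Lipschitz. For scores that violate (A.4), such as redescending ones, only Theorem 1(ii) applies. Theorem 2 is a worst-case statement, so particular designs, or scores with $\chi=0$, may allow a wider range. It also does not address the sharpness of the bias term in $\Delta_n$.

## A Auxiliary Lemmas and Proofs

We show that the left side of (2) points back towards $\tilde{\boldsymbol\beta}$ everywhere outside a small set. The main step is a chaining argument over the sublevel sets of a Huber-type function.

Chaining in the maximum norm follows Rudelson (1999). Lemma A2 adapts the translation proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), which Jambulapati *et al.* (2023a) extend beyond Gaussian measures. Jambulapati *et al.* (2023b) cover Huber sublevel sets by a different, iterative method. The cancellation in Lemma A3(b) is familiar from the study of algorithmic stability (Feldman and Vondrák, 2018).

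We use three standard tools. Throughout, $\sigma_i$ are independent random signs, independent of the data.

**(T1)** *Symmetrization and contraction* (Ledoux and Talagrand, 1991, Chapters 4 and 6). Let $D_i$ be independent, centered random functions with random Lipschitz constants $c_i$. For suprema over a bounded set of vectors $\mathbf x$,
$$E\sup\sum_iD_i(x_i)\le2E\sup\sum_i\sigma_iD_i(x_i),\qquad E_\sigma\sup\sum_i\sigma_iD_i(x_i)\le E_\sigma\sup\sum_i\sigma_ic_ix_i.$$

**(T2)** *Concentration* (Boucheron *et al.*, 2013, Theorems 6.2 and 6.10). Let each of $Y_1,\dots,Y_J$ be either a function of independent variables with bounded differences whose squares sum to at most $\Sigma^2$, or a convex $\Sigma$-Lipschitz function of the signs. Then $\Pr(Y_j>EY_j+t)\le e^{-t^2/(8\Sigma^2)}$, and hence
$$E\max_j(Y_j-EY_j)_+\le C\Sigma\{\log(1+J)\}^{1/2}.$$

**(T3)** *The Brascamp–Lieb inequality* in geometric form (Ball, 1989). Let $\mathbf e_i$ be unit vectors and $h_i>0$, with $\sum_ih_i\mathbf e_i\mathbf e_i^{\mathrm T}=\mathbf I$. If $\mathbf G$ is standard normal and $F_i\ge0$, then
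$$E\prod_iF_i(\mathbf e_i^{\mathrm T}\mathbf G)^{h_i}\le\prod_i\{EF_i(G_1)\}^{h_i}.$$
The same holds if $\sum_ih_i\mathbf e_i\mathbf e_i^{\mathrm T}\preceq\mathbf I$, since one can add vectors with $F_i=1$.

*Modified scores.* We replace $\psi_i$ by a score $\psi_i^\circ$ that is constant in each tail. For Theorem 1(ii), let $\psi_i^\circ(f_i+t)=\psi_i[f_i+\max\{-T,\min(t,T)\}]$. For Theorem 1(i), let $\varpi(t)=\min\{1,(2t/T-1)_+\}$ and
$$\psi_i^\circ(f_i\pm t)=\{1-\varpi(t)\}\psi_i(f_i\pm t)\mp\varpi(t)U_i^\pm,\qquad t\ge0.$$
In the latter case (A.4) gives
$$t\,\psi_i(f_i+t)\le t\,\psi_i^\circ(f_i+t)\ \text{ for all }t,\qquad\psi_i(f_i+t)=\psi_i^\circ(f_i+t)\ \text{ for }|t|\le T/2.\tag{9}$$
In both cases put
$$\xi_i(t)=b_i^{-1/2}\psi_i^\circ(f_i+b_i^{-1/2}t),\qquad\varepsilon_i=\xi_i(0),\qquad\bar\xi_i(t)=E\xi_i(t),\qquad Z_i(t)=\xi_i(t)-\varepsilon_i-\bar\xi_i(t).$$
After enlarging $K$ and multiplying the $L_i$ by a constant, we have $E\varepsilon_i=0$, $|\varepsilon_i|\le L_i$, and
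$$|\bar\xi_i(t)+t|\le Kt^2,\qquad t\bar\xi_i(t)\le-\ell(t)/K\qquad\text{for all }t.\tag{10}$$
Moreover, $Z_i$ is centered, vanishes at zero, is $L_i$-Lipschitz, and is constant on each of $(-\infty,-K]$ and $[K,\infty)$.

*Coordinates.* We drop the subscript $n$, take $n$ large, and write $\Lambda=\log(1/d)$. Let $\mathbf A=\mathbf B^{1/2}\mathbf X\boldsymbol\Omega^{-1/2}$ have rows $\mathbf a_i^{\mathrm T}$, and let $\mathbf P=\mathbf I-\mathbf A^{\mathrm T}\mathbf A=\boldsymbol\Omega^{-1/2}\mathbf S\boldsymbol\Omega^{-1/2}$. Then $\mathbf H=\mathbf A\mathbf A^{\mathrm T}$, and $h_i=H_{ii}=\|\mathbf a_i\|^2$ satisfies $\sum_jH_{ij}^2\le h_i$. Put
$$\boldsymbol\theta=\boldsymbol\Omega^{1/2}(\boldsymbol\beta-\tilde{\boldsymbol\beta}),\qquad\mathbf v=\mathbf A\boldsymbol\theta,\qquad\mathbf u=\mathbf B^{1/2}(\tilde{\mathbf f}-\mathbf f)=\bar{\mathbf u}+\mathbf H\boldsymbol\varepsilon,$$
where $\bar{\mathbf u}=\mathbf B^{1/2}\boldsymbol\delta$.

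Let $\mathbf F(\boldsymbol\theta)$ be $\boldsymbol\Omega^{-1/2}$ times the left side of (2), and define $\mathbf F^\circ$ in the same way from the $\psi_i^\circ$. Subtracting the normal equations of (5) gives
$$\boldsymbol\theta^{\mathrm T}\mathbf F^\circ(\boldsymbol\theta)=\sum_iv_i\{\bar\xi_i(u_i+v_i)+u_i\}-\boldsymbol\theta^{\mathrm T}\mathbf P\boldsymbol\theta+\Gamma(\boldsymbol\theta),\tag{11}$$
where $\Gamma(\boldsymbol\theta)=\sum_i\Gamma_i(u_i,v_i)$ and $\Gamma_i(x,v)=vZ_i(x+v)$.

Write $\omega_i(x,v)=\Gamma_i(x,v)-vZ_i(x)$ and $[v]=\min(|v|,1)$. Differentiating almost everywhere, and using that $Z_i$ is constant in the tails, we obtain for $|x|,|x'|\le1$
$$\begin{aligned}|\Gamma_i(x,v)-\Gamma_i(x,v')|&\le CL_i|v-v'|,\\|\Gamma_i(x,v)-\Gamma_i(x',v)|&\le CL_i[v]\,|x-x'|,\\|\omega_i(x,v)-\omega_i(x,v')|&\le CL_i([v]+[v'])|v-v'|.\end{aligned}\tag{12}$$

Finally, let $\rho(t)=t^2-(|t|-1)_+^2$, so that $[t]^2\le\ell(t)\le\rho(t)\le2\ell(t)$. Define
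$$N(\boldsymbol\theta)=\sum_i\rho(v_i)+\boldsymbol\theta^{\mathrm T}\mathbf P\boldsymbol\theta,\qquad\mathcal B_s=\{\boldsymbol\theta:N(\boldsymbol\theta)\le s\},$$
and the seminorm $\|\boldsymbol\theta\|_\circ=\max\{\|\mathbf v\|_\infty,(d/p)^{1/2}\|\mathbf v\|\}$.

**Lemma A1.** *(Geometry of $N$). The function $N$ is convex and even, and:*

*(a) $N(\boldsymbol\theta+\boldsymbol\theta')+N(\boldsymbol\theta-\boldsymbol\theta')\le2N(\boldsymbol\theta)+2N(\boldsymbol\theta')$;*

*(b) $\|\mathbf v\|^2\le\|\boldsymbol\theta\|^2\le N(\boldsymbol\theta)\max(1,\|\mathbf v\|_\infty)$;*

*(c) $\|\boldsymbol\theta\|^2\le\max\{N(\boldsymbol\theta),dN(\boldsymbol\theta)^2\}$ and $\ell(\|\boldsymbol\theta\|_\circ)\le dN(\boldsymbol\theta)$;*

*(d) $\boldsymbol\theta^{\mathrm T}\boldsymbol\theta'\le\|\boldsymbol\theta'\|N(\boldsymbol\theta)^{1/2}+\|\mathbf A\boldsymbol\theta'\|_\infty N(\boldsymbol\theta)$.*

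**Proof of Lemma A1.** The function $\rho$ is convex and even, and
$$\rho(x+t)+\rho(x-t)-2\rho(x)=\int_0^{|t|}\{\rho'(x+z)-\rho'(x-z)\}\,dz\le\int_0^{|t|}4[z]\,dz=2\rho(t).$$
This gives (a). Part (b) follows from $\|\boldsymbol\theta\|^2=\|\mathbf v\|^2+\boldsymbol\theta^{\mathrm T}\mathbf P\boldsymbol\theta$ and $t^2\le\rho(t)\max(1,|t|)$. Part (c) follows from (b) and $\|\mathbf v\|_\infty\le\|\boldsymbol\theta\|_\circ\le d^{1/2}\|\boldsymbol\theta\|$.

For (d), write $\boldsymbol\theta^{\mathrm T}\boldsymbol\theta'=\sum_iv_i(\mathbf A\boldsymbol\theta')_i+\boldsymbol\theta^{\mathrm T}\mathbf P\boldsymbol\theta'$. Apply the Cauchy–Schwarz inequality jointly to the last term and the terms with $|v_i|\le1$. For the other terms use $|v_i|\le\rho(v_i)$. ∎

**Lemma A2.** *(Covering numbers). For all $s,\tau>0$, the set $\mathcal B_s$ contains a $\tau$-net $\mathcal T$ for $\|\cdot\|_\circ$ with $\log|\mathcal T|\le2+Cds\Lambda/\ell(\tau)$.*

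**Proof of Lemma A2.** It suffices to bound the size of any $\mathcal T\subset\mathcal B_s$ whose points are more than $\tau$ apart. If $\tau>1$, convexity gives $\mathcal T/\tau\subset\mathcal B_{s/\tau}$. We may therefore assume $\tau\le1$.

Put $\alpha=8(\gamma+2)d\Lambda/\tau^2$, and let $\mathbf G$ be centered normal with covariance $\mathbf I/\alpha$. Let $\mathsf m$ be the measure with density $\exp\{\alpha\sum_i(|v_i|-1)_+^2/2\}$ with respect to the law of $\mathbf G$. Its Lebesgue density is proportional to $e^{-\alpha N/2}$.

We first bound its total mass. Ignore rows with $h_i=0$. Put $c_i=(\alpha/h_i)^{1/2}\ge1$ and $F_i(z)=\exp\{(|z|-c_i)_+^2/2\}$. The standard normal mean of $F_i$ is at most
$$1+(2/\pi)^{1/2}\int_{c_i}^\infty e^{c_i^2/2-c_iz}\,dz\le1+e^{-c_i^2/2}\le1+d^{\gamma}.$$
By (T3), $\mathsf m(\mathbb R^q)=E\prod_iF_i(c_i\mathbf a_i^{\mathrm T}\mathbf G)^{h_i}\le\exp(pd^\gamma)\le e$.

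On $\mathcal Q=\{\|\boldsymbol\theta\|_\circ\le\tau/2\}$, the measure $\mathsf m$ agrees with the law of $\mathbf G$. Normal tail bounds, Markov's inequality and $e^{-xy}\le e^{-x}/y$ for $x,y\ge1$ give
$$\Pr(\mathbf G\notin\mathcal Q)\le2\sum_ie^{-(\gamma+2)\Lambda d/h_i}+\frac{4d}{\alpha\tau^2}\le2pd^{\gamma+1}+\frac1\Lambda\le\frac12.$$

By Lemma A1(a) and the convexity of the exponential,
$$\tfrac12\{e^{-\alpha N(\boldsymbol\theta+\boldsymbol\theta')/2}+e^{-\alpha N(\boldsymbol\theta-\boldsymbol\theta')/2}\}\ge e^{-\alpha N(\boldsymbol\theta)/2}e^{-\alpha N(\boldsymbol\theta')/2}.$$
Integrating over $\boldsymbol\theta'$ in the symmetric set $\mathcal Q$ shows that $\mathsf m(\boldsymbol\theta+\mathcal Q)\ge e^{-\alpha s/2}/2$ for $\boldsymbol\theta\in\mathcal B_s$. The translates of $\mathcal Q$ by the points of $\mathcal T$ are disjoint, so $|\mathcal T|\le2e^{1+\alpha s/2}$. ∎

**Lemma A3.** *(Linear terms).*

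*(a) Let $\varepsilon_i'$ be independent and centered, with $|\varepsilon_i'|\le L_i$. Then $E\|\mathbf A^{\mathrm T}\boldsymbol\varepsilon'\|^2\le Cp$, $E(\mathbf H\boldsymbol\varepsilon')_i^{2j}\le C_jh_i^j$ for integers $j\ge1$, and $E\|\mathbf H\boldsymbol\varepsilon'\|_\infty\to0$. In particular, $\|\mathbf u\|_\infty=o_P(1)$ and $E\sum_iu_i^4\le C\Delta$.*

*(b) Let $Z_i^*$ be centered random functions, determined by $y_i$ and vanishing at zero. Suppose their Lipschitz constants satisfy $E(L_i^*)^4\le\upsilon^4$. Then $E\|\sum_iZ_i^*(u_i)\mathbf a_i\|^2\le C\upsilon^2\Delta$.*

**Proof of Lemma A3.** The first bound in (a) is a variance calculation. The second follows from the Marcinkiewicz–Zygmund inequality and $\sum_jH_{ij}^2\le h_i$. It gives $E\|\mathbf H\boldsymbol\varepsilon'\|_\infty^{2j}\le C_jpd^{j-1}$, which tends to zero for $j>\gamma+1$. The claims about $\mathbf u$ follow from (A.3)(b) and $\sum_ih_i^2\le dp$.

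For (b), put $W_i=Z_i^*(u_i-h_i\varepsilon_i)$. Then $E\sum_i\{Z_i^*(u_i)-W_i\}^2\le C\upsilon^2dp$ and $EW_i^2\le C\upsilon^2(\bar u_i^2+h_i)$.

For $i\ne j$, put $W_{ij}=Z_i^*(u_i-h_i\varepsilon_i-H_{ij}\varepsilon_j)$, which does not depend on $y_j$. Both $W_i$ and $W_{ij}$ have conditional mean zero given the responses other than $y_i$. Hence
$$|EW_iW_j|=|E(W_i-W_{ij})(W_j-W_{ji})|\le C\upsilon^2H_{ij}^2.$$
Since $|H_{ij}|\le d$ and $\sum_{i,j}H_{ij}^2\le p$,
$$E\Big\|\sum_iW_i\mathbf a_i\Big\|^2\le C\upsilon^2\Big\{\sum_ih_i(\bar u_i^2+h_i)+\sum_{i,j}|H_{ij}|^3\Big\}\le C\upsilon^2\Delta.$$
The operator norm of $\mathbf A$ is at most one, so (b) follows. ∎

Let $s_*=d^{-3\gamma}$. For $R\ge1$ define
$$\mathcal U_R=\{\bar{\mathbf u}+\mathbf A\boldsymbol\vartheta:\|\boldsymbol\vartheta\|\le Rp^{1/2}\}\cap[-1,1]^n.$$
By Lemma A3(a), $\Pr(\mathbf u\notin\mathcal U_R)\le C/R^2+o(1)$.

**Lemma A4.** *(Fluctuations near the linear fit). For $0<s\le2s_*$,*
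$$E\Big\{I(\mathbf u\in\mathcal U_R)\sup_{\mathcal B_s}\Gamma\Big\}\le CR(\Delta s)^{1/2}+Cd^{1/8}\Lambda^{1/2}s.$$

**Proof of Lemma A4.** *Truncation.* Write $Z_i=Z_i^\flat+Z_i^\sharp$, where $Z_i^\flat$ and $Z_i^\sharp$ are the centered versions of $Z_iI(L_i\le d^{-1/8})$ and $Z_iI(L_i>d^{-1/8})$. By (A.2), their Lipschitz constants can be chosen so that
$$L_i^\flat\le2d^{-1/8},\qquad E(L_i^\flat)^4\le C,\qquad\{E(L_i^\sharp)^4\}^{1/4}\le d^{5\gamma}.$$
The contribution of the $Z_i^\sharp$ to $\Gamma(\boldsymbol\theta)$ is at most
$$\|\boldsymbol\theta\|\,\Big\|\sum_iZ_i^\sharp(u_i)\mathbf a_i\Big\|+\|\boldsymbol\theta\|^2\sum_ih_iL_i^\sharp.$$
On $\mathcal B_s$, Lemma A1(c) gives $\|\boldsymbol\theta\|^2\le2ss_*$. By Lemma A3(b), the expected supremum of this contribution is at most $C(\Delta s)^{1/2}+Cds$. For the rest of this proof, $Z_i$ and $L_i$ stand for $Z_i^\flat$ and $L_i^\flat$. The bounds (12) remain valid.

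*The chain.* Let $k_0=\lceil6\gamma\rceil$, and define $\tau_k$ by $\ell(\tau_k)=d^{k/2}$ for $-k_0\le k\le6$. Thus $\tau_0=1$ and $\tau_6=d^{3/2}$. If $\ell(\tau_k)\ge ds$, put $\mathcal T_k=\{\mathbf 0\}$, which is a $\tau_k$-net of $\mathcal B_s$ by Lemma A1(c). This case includes $k=-k_0$. Otherwise take $\mathcal T_k$ from Lemma A2.

For $\boldsymbol\theta\in\mathcal B_s$, let $\boldsymbol\theta^k$ be a nearest point of $\mathcal T_k$, and let $\mathbf v^k=\mathbf A\boldsymbol\theta^k$. Then
$$\begin{aligned}\Gamma(\boldsymbol\theta)={}&\sum_{k=1-k_0}^0\sum_i\{\Gamma_i(u_i,v_i^k)-\Gamma_i(u_i,v_i^{k-1})\}+\sum_{k=1}^6\sum_i\{\omega_i(u_i,v_i^k)-\omega_i(u_i,v_i^{k-1})\}\\&+\sum_i\{\omega_i(u_i,v_i)-\omega_i(u_i,v_i^6)\}+(\boldsymbol\theta-\boldsymbol\theta^0)^{\mathrm T}\sum_iZ_i(u_i)\mathbf a_i.\end{aligned}\tag{13}$$
Lemma A1(a) and (b) give $\|\boldsymbol\theta-\boldsymbol\theta^0\|^2\le4s$. By Lemma A3(b), the last term of (13) has expected supremum at most $C(\Delta s)^{1/2}$. Also $\|\mathbf v-\mathbf v^6\|\le\tau_6(p/d)^{1/2}=dp^{1/2}$. By (12), the third term is at most $Cd^{7/8}(ps)^{1/2}\le C(\Delta s)^{1/2}$.

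*The increments.* Fix $k$ with $\ell(\tau_k)<ds$, since the other levels contribute zero. Fix a pair $(\boldsymbol\theta^k,\boldsymbol\theta^{k-1})\in\mathcal T_k\times\mathcal T_{k-1}$ at distance at most $2\tau_{k-1}$. Let $D_i(x)$ be the corresponding summand of (13), with $u_i$ replaced by $x\in[-1,1]$, and put
$$Y=\sup_{\mathbf x\in\mathcal U_R}\sum_iD_i(x_i).$$

The $D_i$ are independent and centered. By (12), they have Lipschitz constants $c_i=CL_i([v_i^k]+[v_i^{k-1}])$. For $k\ge1$ this uses the fact that $|v-v'|\le2$ implies $|v-v'|\le2([v]+[v'])$. Hence (T1) gives
$$EY\le2Rp^{1/2}\Big(\sum_ih_iEc_i^2\Big)^{1/2}\le CR(dps)^{1/2}.$$

Next,
$$\sum_i\sup_{x,\,y_i}D_i(x)^2\le Cd^{-1/4}s\,\ell(\tau_{k-1}).$$
For $k\le0$, this follows from the first bound in (12) and from $\|\mathbf v^k-\mathbf v^{k-1}\|^2\le8s\tau_{k-1}$, which holds by Lemma A1(a) and (b). For $k\ge1$, it follows from the third bound in (12).

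The number $J$ of pairs satisfies $\log(1+J)\le Cds\Lambda/\ell(\tau_k)$. Since $\ell(\tau_{k-1})/\ell(\tau_k)=d^{-1/2}$, (T2) gives
$$E\max_{\text{pairs}}Y_+\le CR(dps)^{1/2}+Cd^{1/8}\Lambda^{1/2}s.$$
The number of levels depends only on $\gamma$, so summing over $k$ proves the lemma. ∎

**Lemma A5.** *(Fluctuations far from the linear fit). We have $\sup\{\Gamma(\boldsymbol\theta)_+/N(\boldsymbol\theta):N(\boldsymbol\theta)\ge s_*\}=o_P(1)$.*

**Proof of Lemma A5.** We may assume $\|\mathbf u\|_\infty\le1$. By (12) and Lemma A3(a), replacing $u_i$ by $\bar u_i$ changes $\Gamma(\boldsymbol\theta)$ by at most
$$C\Big\{\sum_iL_i^2(\mathbf H\boldsymbol\varepsilon)_i^2\Big\}^{1/2}N(\boldsymbol\theta)^{1/2}=O_P(p^{1/2})N(\boldsymbol\theta)^{1/2}.$$
This is negligible because $p/s_*\to0$.

Now write $\Gamma_i(\bar u_i,v)=\Gamma_i^\infty(v)+\varphi_i(v)$, where $\Gamma_i^\infty(v)=vZ_i(K\,\mathrm{sign}\,v)$. Both parts are centered and $CL_i$-Lipschitz. The function $\varphi_i$ vanishes at zero and for $|v|\ge K+1$, so $|\varphi_i(v)|\le CL_i[v]$.

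*The homogeneous part.* Use (T1), then Lemma A1(d) with $\boldsymbol\theta'=\sum_i\sigma_iL_i\mathbf a_i$, and then Lemma A3(a). This gives
$$E\sup_{\mathcal B_{s_*}}\sum_i\Gamma_i^\infty(v_i)\le C(ps_*)^{1/2}+o(s_*)=o(s_*).$$
Any $\boldsymbol\theta$ with $N(\boldsymbol\theta)\ge s_*$ equals $t\boldsymbol\theta_1$, with $t\ge1$ and $N(\boldsymbol\theta_1)=s_*$. Convexity gives $N(\boldsymbol\theta)\ge ts_*$. As $\Gamma_i^\infty$ is positively homogeneous, this part contributes $o_P(1)$ to the ratio.

*The bounded part.* Fix $s\ge s_*$. The eigenvectors of $\mathbf A^{\mathrm T}\mathbf A$ with eigenvalues above $1/2$ span a space of dimension at most $2p$. For $\boldsymbol\theta\in\mathcal B_s$, the component in this space has norm at most $s$. The orthogonal component has squared norm at most $2\boldsymbol\theta^{\mathrm T}\mathbf P\boldsymbol\theta\le2s$. Hence $\mathcal B_s$ is a union of at most $(3s)^{2p}$ pieces, each inside a Euclidean ball of radius $3s^{1/2}$.

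Condition on the data. By contraction, the supremum of $\sum_i\sigma_i\varphi_i(v_i)$ over one piece has mean at most $C(s\sum_ih_iL_i^2)^{1/2}$. It is a convex $\Sigma$-Lipschitz function of the signs, where
$$\Sigma^2=\sup_{\mathcal B_s}\sum_i\varphi_i(v_i)^2\le Cs^{3/2}+Cs^2\sum_ih_iL_i^2I(L_i>s^{1/4}).$$
Since $EL_i^{10}\le C$ and $p\le s$, we have $E\Sigma^2\le Cs^{3/2}$. Symmetrization and (T2) now give
$$E\sup_{\mathcal B_s}\sum_i\varphi_i(v_i)\le Cs^{3/4}\{(1+p)\log s\}^{1/2}.$$
Divide by $s/2$ and sum over $s=2^js_*$, $j\ge1$. The expected contribution of this part to the ratio is $O(d^{\gamma/4}\Lambda^{1/2})=o(1)$. ∎

**Proof of Theorem 1.** Put $t_0=1/(8K)$ and $x_0=t_0/(4K)$, and let $|x|\le x_0$. If $|v|\le t_0$, then (10) gives
$$v\{\bar\xi_i(x+v)+x\}\le-v^2+2K|v|^3+2K|v|x^2\le-v^2/2+4K^2x^4.$$
If $|v|>t_0$, then $x+v$ has the sign of $v$ and $|x+v|\ge t_0/2$, so (10) bounds the same expression by $-x_0|v|$. Thus, on the event $\|\mathbf u\|_\infty\le x_0$, (11) gives
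$$\boldsymbol\theta^{\mathrm T}\mathbf F^\circ(\boldsymbol\theta)\le-c_1N(\boldsymbol\theta)+C\sum_iu_i^4+\Gamma(\boldsymbol\theta)\quad\text{for all }\boldsymbol\theta,\qquad c_1=x_0/2.\tag{14}$$

Fix $M\ge1$. Apply Lemma A4 and Markov's inequality at each $s=2^jM\Delta\le2s_*$, $j\ge1$. There are $O(\Lambda)$ such values, because $\Delta\ge d^2$. Together with Lemma A5, this gives
$$\Pr\{\Gamma(\boldsymbol\theta)>c_1N(\boldsymbol\theta)/3\text{ for some }\boldsymbol\theta\text{ with }N(\boldsymbol\theta)\ge M\Delta\}\le\frac C{R^2}+\frac{CR}{M^{1/2}}+o(1).$$
By Lemma A3(a), the term $C\sum_iu_i^4$ in (14) exceeds $c_1M\Delta/3$ with probability $O(1/M)$. Taking $R=M^{1/6}$, we conclude that, with probability at least $1-CM^{-1/3}-o(1)$,
$$\boldsymbol\theta^{\mathrm T}\mathbf F^\circ(\boldsymbol\theta)<0\quad\text{whenever }N(\boldsymbol\theta)\ge M\Delta.\tag{15}$$

*Part (i).* With probability tending to one, $\|\tilde{\mathbf f}-\mathbf f\|_\infty\le T/2$. On this event, if $|\mathbf x_i^{\mathrm T}\boldsymbol\beta-f_i|>T/2$, then $v_i$ has the sign of $\mathbf x_i^{\mathrm T}\boldsymbol\beta-f_i$. By (9), $\boldsymbol\theta^{\mathrm T}\mathbf F(\boldsymbol\theta)\le\boldsymbol\theta^{\mathrm T}\mathbf F^\circ(\boldsymbol\theta)$ for all $\boldsymbol\theta$. Thus (15) holds for $\mathbf F$, and every root has $N(\boldsymbol\theta)<M\Delta$. This proves (6), and (7) follows from Lemma A1(c).

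By Lemma A1(c) again, the continuous field $\mathbf F$ points inwards on all sufficiently large spheres. It has a zero by Brouwer's theorem. Since $M$ is arbitrary, a root exists with probability tending to one.

*Part (ii).* The fields $\mathbf F$ and $\mathbf F^\circ$ agree where $\|\mathbf X\boldsymbol\beta-\mathbf f\|_\infty\le T$. By (15), the roots in this set have $N(\boldsymbol\theta)=O_P(\Delta)$. They also have $\|\mathbf v\|_\infty=O_P(1)$, so Lemma A1(b) gives the stated bound.

As above, $\mathbf F^\circ$ has a zero with probability tending to one, and its zeros satisfy $N(\boldsymbol\theta)=O_P(\Delta)$. If $d\Delta\to0$, Lemma A1(c) shows that they satisfy $\|\mathbf u+\mathbf v\|_\infty=o_P(1)$. With probability tending to one, they are therefore zeros of $\mathbf F$ in the required set. ∎

**Proof of Corollary 1.** With probability tending to one, $\|\tilde{\mathbf f}\|_\infty\le M$. Then $(\hat f_i^M-\tilde f_i)^2\le2M\ell(\hat f_i-\tilde f_i)$. Also $\sum_i\delta_i^4\le\|\boldsymbol\delta\|_\infty^2\,nC_n=o(nC_n)$. These facts and (6) prove (i). Part (ii) follows from (7) with $\Delta=O(dp)$. In (iii), $\Delta=o(nC_n)$ and
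$$d\Delta^2\le2d^3p^2+2d\Big(\sum_i\delta_i^4\Big)^2=o(nC_n).\qquad∎$$

## B Proof of Proposition 1

All moments of $y$ are locally bounded in $\eta$. On compact sets of $\eta$, the function $\phi\{r(y,\eta)\}$ and its Lipschitz constant in $\eta$ are at most $C(1+|y|)$. The derivative of the log density at predictor $s$ is $w^{1/2}(s)r(y,s)$. It follows that $E_\eta\phi\{r(y,\eta)\}$ and
$$G(s,\eta)=E_s\big[r(y,s)\phi\{r(y,\eta)\}\big]$$
are locally Lipschitz, and so is $\kappa(\eta)=G(\eta,\eta)$. Thus (A.2) holds for every $T$, with $L_i=C(1+|y_i|)$. Differentiating $E_s\phi\{r(y,\eta)\}$ in $s$ gives
$$E\psi_i(\eta)=-w^{1/2}(\eta)\zeta(\eta)\int_{f_i}^\eta w^{1/2}(s)G(s,\eta)\,ds.\tag{16}$$
This proves (4) and the expansion in (A.1). The expansion implies the sign condition for small $T$, which proves (i).

In (ii), $G(s,\eta)$ is the covariance of an increasing function of $y$ and a nonconstant, nondecreasing function of $y$. It is therefore positive, and it is bounded below on compact sets. By (16), (A.1) holds for every $T$. It remains to check (A.4).

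*Normal and gamma models.* Here $w$, $\kappa$ and $E_\eta\phi(r)$ are constant, so $\psi_i$ is nonincreasing. Take $U_i^\pm=\mp\psi_i(f_i\pm T/2)$.

*Binomial and Poisson models as $\eta\to-\infty$.* In these models,
$$\psi=\frac{V\{\phi(r)-E_\eta\phi(r)\}}{E_\eta\{(y-\mu)\phi(r)\}}.$$
As $\eta\to-\infty$, we have $V\sim\mu$ and $r(0,\eta)\to0$, while $r(y,\eta)\to\infty$ uniformly in $y\ge1$. Hence $E_\eta\phi(r)\to0$, and the denominator is asymptotic to $\mu\phi(\infty)$. Thus $\psi(y,\eta)\to I(y\ge1)$ uniformly in $y$. For large $T$ we may take
$$U_i^-=I(y_i\ge1)-\tfrac12\inf_{j,n}\Pr(y_j\ge1).$$
Exchanging successes and failures gives $U_i^+$ for the binomial model.

*Poisson model as $\eta\to\infty$.* The central limit theorem and uniform integrability show that $E_\eta\phi(r)\to0$ and that $\kappa$ has a positive limit. For large $\eta$, therefore, $\psi\le-1$ if $y\le\mu/2$, and $\psi\le Cy^{1/2}$ otherwise. Take
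$$U_i^+=1-(1+Cy_i^{1/2})\,I(y_i>e^{f_i+T/2}/2).$$
Its mean is at least $1/2$ for large $T$. ∎

## C Proof of Theorem 2

*The design.* Put $K_1=1+\sup_{y,\,\eta\le T}|\psi(y,\eta)|$ and $\epsilon=-\chi/(6K_1)$. The parameters are $\alpha,\alpha',a_1,\dots,a_k$. The observations form the following cells:

- one cell, labeled $0$, of size $k\nu$ and with predictor $\alpha$;
- $k$ pairs of cells, labeled $j\pm$, each cell of size $\nu$ and with predictor $\alpha'\pm a_j$;
- one cell, labeled $*$, of size $\nu$ and with predictor $\epsilon(k/\nu)(\alpha'-\alpha)$.

The true values are $\alpha=\alpha'=\eta_0$ and $a_j=0$, and $\mathbf S=\mathbf 0$. Thus $\boldsymbol\delta=\mathbf 0$, $\mathbf H$ is a projection of rank $k+2$, and $nC_n\asymp k$. Each row of the design occurs at least $\nu$ times, so $p_n/n\le d_n\le1/\nu$. Theorem 1(i) applies with $\Delta_n\asymp k/\nu$. All estimates below are uniform over the roots.

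For a cell $e$, let $\Psi_e$ be its average score, and put $x_e=\tilde f_e-f_e$ and $v_e=\hat f_e-\tilde f_e$. Let $v'=\hat\alpha'-\tilde\alpha'$, and let $\sum'$ run over the paired cells. At least one cell in each pair has $|v_e|\ge|v'|$. Hence (6) gives
$${\sum}'\ell(v_e)=O_P(k/\nu^2),\qquad|v_0|+|v'|=O_P(1/\nu).\tag{17}$$
Define
$$R_e(t)=\Psi_e(f_e+t)-\Psi_e(f_e)+b_et,\qquad G_e=R_e(x_e+v_e)-b_ev_e.$$
Subtracting the normal equations of (5) from (2), in the coordinates $\alpha$ and $\alpha'$, gives
$$\nu G_0=\epsilon G_*,\qquad(\nu/k){\sum}'G_e=-\epsilon G_*.\tag{18}$$

*The remainders at the linear fit.* The covariance matrix of $\tilde{\mathbf f}$ has bounded operator norm. Both $x_0$ and $x'=\tilde\alpha'-\eta_0$ are averages of at least $k\nu$ coordinates of $\tilde{\mathbf f}-\mathbf f$, so they are $O_P\{(k\nu)^{-1/2}\}$. Also
$$x_{j\pm}=x'\pm\tilde a_j,\qquad\tilde a_j=\frac{\Psi_{j+}(\eta_0)-\Psi_{j-}(\eta_0)}{2b},$$
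and $\max_e|x_e|=o_P(1)$ by Lemma A3(a).

For $e\ne*$, put $z_e=\dot\Psi_e(\eta_0)+b$, which is an average of bounded, centered variables. There is a $t_1\in(0,1)$ such that, for $|t|\le2t_1$,
$$R_e(t)=z_et+\tfrac12\ddot\Psi_e(\eta_0)t^2+O(|t|^3),\qquad|R_e'(t)|\le|z_e|+C|t|.$$
It follows that $R_0(x_0+v_0)=o_P(1/\nu)$ and
$${\sum}'R_e(x_e)=\sum_{j=1}^k\{(z_{j+}-z_{j-})\tilde a_j+E(\ddot\psi)\,\tilde a_j^2\}+O_P(k\nu^{-3/2}+k^{1/2}\nu^{-1}).$$
The summands on the right are independent, with mean $\chi/\nu$ and variance $O(\nu^{-2})$. Therefore
$${\sum}'R_e(x_e)=(k/\nu)\{\chi+o_P(1)\}.\tag{19}$$

*The remainders at a root.* The equation for $a_j$ states that $\Psi_{j+}(\hat f_{j+})=\Psi_{j-}(\hat f_{j-})$. One of these two fitted values is at most $\hat\alpha'=\eta_0+o_P(1)$. By (A.5), with probability tending to one, $|\Psi_e(\hat f_e)|\le C$ for all paired cells. Treating $|v_e|\le t_1$ and $|v_e|>t_1$ separately, we obtain
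$$|R_e(x_e+v_e)-R_e(x_e)|\le C(|z_e|+|x_e|)\,\ell(v_e)^{1/2}+C\ell(v_e).$$
Since $\sum'(z_e^2+x_e^2)=O_P(k/\nu)$, (17) shows that these differences sum to $o_P(k/\nu)$.

Combining this with (18), (19) and $\sum'v_e=2kv'$ gives
$$b\nu v_0=-\epsilon G_*+o_P(1),\qquad2b\nu v'=\chi+\epsilon G_*+o_P(1).\tag{20}$$
Consequently,
$$v_*=\epsilon\frac k\nu(v'-v_0)=\frac{k}{2b\nu^2}\{\epsilon\chi+3\epsilon^2G_*+o_P(1)\}.\tag{21}$$

*Conclusion.* We have $G_*=\Psi_*(\hat f_*)+o_P(1)$. The remaining statements hold with probability tending to one. By (A.4) and the law of large numbers, $\Psi_*$ is negative on $[T/2,\infty)$, and so $G_*\le K_1$. By the choice of $\epsilon$, (21) gives $v_*\le-ck/\nu^2$.

In particular $\hat f_*\le T$, so $|G_*|\le K_1$, and (20) gives $|v'|\ge c/\nu$. Therefore
$$\|\hat{\mathbf f}-\tilde{\mathbf f}\|^2\ge2k\nu(v')^2+\nu v_*^2\ge c\Big(\frac k\nu+\frac{k^2}{\nu^3}\Big),\qquad\|\hat{\mathbf f}-\tilde{\mathbf f}\|_\infty\ge\frac{ck}{\nu^2}.$$
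These are the stated bounds. Together with (8), they show that equivalence holds exactly when $k=o(\nu^3)$, that is, when $p_n=o(n^{3/4})$. ∎
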